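# Learning the rational consumption function under uncertainty, liquidity constraints, and bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study a liquidity constrained consumer who does not know her income distribution and revises her consumption rule in response to Euler equation errors, or regrets. Income is i.i.d. and bounded, the consumer is impatient, and her preferences keep optimal wealth bounded, as constant relative risk aversion (CRRA) does. I construct an algorithm that evaluates three hypothetical regrets per period and converges almost surely to the fully rational consumption function, for every such income distribution. Its expected welfare loss at age $t$ is $O(1/t)$. I then determine the cost of limited memory. Consider densities whose first $r\ge1$ derivatives obey a large enough fixed bound, or merely bounded densities ($r=0$) if utility is CRRA. Unless saving out of income is never worthwhile, the least worst-case loss attainable with $B$ bits has exact order $1/t+B^{-(2r+4)}$. A variant of the algorithm attains it with $2r+3$ regrets per period.

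Key Words: Adaptive learning, bounded rationality, bounded memory, consumption function, Euler equation, minimax rates

JEL classification: C6, D8, D9, E21

## 1 Introduction

The theory of saving under income risk and liquidity constraints describes a consumer who knows her income distribution and has solved a dynamic program. It is natural to ask whether she could reach the same behavior by correcting her mistakes, how long this would take, and how much she would have to remember.

Early answers were discouraging (Lettau and Uhlig, 1999; Allen and Carroll, 2001). Howitt and Özak (2009) obtained good numerical results by adjusting a linear rule according to the realized error in the Euler equation. Yıldızoğlu et al. (2014) compare other schemes by simulation. The main theorem of Özak (2013, Theorem 4.1) states that, when income has a smooth density, the Howitt–Özak algorithm converges almost surely to a linear rule that is best among linear rules under its own stationary wealth distribution. Evans and McGough (2018) obtain convergence to the fully rational rule, but for linear-quadratic problems.

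In this paper I let the number of parameters grow slowly with age, and I let the agent ask how much regret she would have felt had she saved a different amount. Under Assumptions A and B below (bounded i.i.d. income, impatience, and a bound on optimal wealth), I prove three results.

First, with three regrets per period her rule converges almost surely and uniformly to the *fully rational* consumption function. Income need not have a density. Her expected loss relative to *all* feasible plans is $O(1/t)$. Under Özak's assumptions on income she needs only $O(t^{1/4})$ parameters (Theorem 4.1).

Second, suppose that saving out of income can be worthwhile, and consider a large enough ball of densities with $r$ bounded derivatives. Then no scheme with $B$ bits of memory has a worst-case loss of smaller order than $1/t+B^{-(2r+4)}$ (Theorem 4.2). So the rate $1/t$ is optimal, and attaining it requires a growing memory. For some smooth densities, every linear rule leaves a permanent loss (Corollary 4.3).

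Third, a variant of the algorithm attains this lower bound with no logarithmic factor (Theorem 5.1). For $r=0$ this requires a condition on prudence, which CRRA utility satisfies. To my knowledge, this trade-off between age, memory and welfare has not been determined before.

Several ingredients are borrowed. The contraction in marginal utilities is that of Li and Stachurski (2014), written as a function of savings as in Carroll (2006). That welfare losses are quadratic in Euler errors is familiar from Santos (2000). Gordon (1995) showed that averaging interpolation preserves contractions. My gains and error decomposition follow Wainwright's (2019) analysis of synchronous Q-learning, which updates every state in every period. I avoid that cost with the multilevel sampling of Heinrich and Sindambiwe (1999), drawing the level at random as in Rhee and Glynn (2015). Frikha (2016) studies multilevel stochastic approximation in finite dimension.

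The closest statistical work has two strands. Chen, Isik and Milz (2026) prove central limit theorems for dynamic programs built from the empirical distribution, and Wang, Blanchet and Glynn (2026) study fast rates for learned policies. Zhang and Simon (2022) and Quan and Lin (2022) study minimal memory in online regression. I take the counting argument for memory from that literature; Zhang and Simon's upper and lower bounds in bits differ by logarithmic factors. The new step in my lower bound is to show that the kink at the liquidity constraint copies the fine structure of the income density into the consumption function.

Section 2 describes the model and Section 3 the algorithm. Section 4 contains the convergence theorem and the lower bound, Section 5 treats a fixed memory, and Section 6 concludes. The appendix proves the supporting results.

## 2 The model

An agent with wealth $w_t$ saves $s_t\in[0,w_t)$ and consumes the rest. Her wealth follows
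$$w_{t+1}=Rs_t+y_{t+1},\qquad R>1,$$
and she maximizes $E\sum_t\beta^tu(w_t-s_t)$, with $\beta\in(0,1)$. She knows $u$, $\beta$, $R$ and the bounds on income, but not its distribution.

**Assumption A.** Incomes are i.i.d. with distribution $\Gamma$ on $\mathcal Y=[\underline y,\bar y]$, where $0<\underline y<\bar y<\infty$. The function $u$ is three times continuously differentiable on $(0,\infty)$, with $u'>0>u''$. Finally, $\lambda\equiv\beta R<1$.

**Assumption B.** For some $\bar s>0$,
$$\lambda u'\big((R-1)\bar s+\underline y\big)\le u'\big((R-1)\bar s+\bar y\big),$$
and $w_0\in\mathcal W\equiv[\underline y,\bar w]$, where $\bar w=R\bar s+\bar y$.

The inequality holds for all large $\bar s$ if $-u''(c)/u'(c)\to0$ as $c\to\infty$, the familiar condition for bounded wealth (cf. Schechtman and Escudero, 1977). In particular it holds under CRRA. Write $\mathcal S=[0,\bar s]$, let $\|\cdot\|$ be the supremum norm, and fix constants with $0<\underline a\le-u''\le\bar a$ on $\mathcal W$.

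The agent keeps a continuous function $m$ on $\mathcal S$, her perceived marginal value of savings. It need not be monotone. Put $\hat s(w)=\min\{\bar s,w-\underline y\}$. She saves $s_m(w)$, the smallest $s\in[0,\hat s(w)]$ with $m(s)\le u'(w-s)$, or $\hat s(w)$ if there is none. This is lower semicontinuous in $(m,w)$, hence measurable. Let
$$c_m(w)=w-s_m(w),\qquad q_m=u'\circ c_m,\qquad \tilde w_m=\max\{w\in\mathcal W:s_m(w)=0\}.$$
Wealth never leaves $\mathcal W$, consumption is at least $\underline y$, and
$$s_m(w)>0\Rightarrow m(s_m(w))\ge q_m(w),\qquad s_m(w)<\hat s(w)\Rightarrow m(s_m(w))\le q_m(w).\tag{2.1}$$
The true marginal value of savings when next period's rule is $c_m$ is
$$Tm(s)=\lambda\int q_m(Rs+y)\,\Gamma(dy).$$

A *rule* is any measurable $c$ with $0<c(w)\le w$. Let $U(c,w)$ be the expected lifetime utility from following it, and let $v(w)$ be the supremum over all feasible plans. The one-period loss from saving $s$ is
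$$\Delta(w,s)=v(w)-u(w-s)-\beta\int v(Rs+y)\,\Gamma(dy)\ge0.$$

**Theorem 2.1.** *Under Assumptions A and B:*

*(i) $T$ has a unique continuous nonincreasing fixed point $m^*$. Write $s^*,c^*,q^*,\tilde w^*$ for the associated objects. The rule $c^*$ is fully rational on $\mathcal W$. The functions $s^*$ and $c^*$ are nondecreasing and 1-Lipschitz, $m^*$ is $\lambda R\bar a$-Lipschitz, and $q^*(w)\ge m^*(s^*(w))$, with equality if $s^*(w)>0$.*

*(ii) If $m$ is continuous and $\epsilon=\|m-m^*\|$, then $\|q_m-q^*\|\le\epsilon$, and both $\|c_m-c^*\|$ and $|\tilde w_m-\tilde w^*|$ are at most $\epsilon/\underline a$. For $w\in\mathcal W$,*
$$\Delta(w,s_m(w))\le\frac{\epsilon^2}{\underline a},\qquad v(w)-U(c_m,w)\le\frac{\epsilon^2}{\underline a(1-\beta)}.$$

*(iii) For every rule $c$ and $w\in\mathcal W$,*
$$v(w)-U(c,w)\ge\tfrac12\underline a\big(\max\{c(w),\underline y\}-c^*(w)\big)^2.$$

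## 3 Learning

At age $t$ the agent holds $m_t$ and uses the rule $c_t=c_{m_t}$. After observing $y_{t+1}$, she can compute the regret she would have felt had she saved $s$:
$$\rho_t(s)=\beta R\,u'\big(c_t(Rs+y_{t+1})\big)-m_t(s).$$
At her actual savings, if these are interior, this is the Howitt–Özak regret $\beta Ru'(c_t(w_{t+1}))-u'(c_t(w_t))$. Each evaluation requires applying her rule to one hypothetical level of wealth.

She stores $m_t$ as a coarse shape plus finer and finer corrections. Fix a degree $p\ge1$ and divide $\mathcal S$ into $2^j$ equal cells. On each cell, let $\Pi_jf$ be the polynomial of degree at most $p$ that agrees with $f$ at $p+1$ equally spaced nodes, including the endpoints. The range $V_j$ of $\Pi_j$ has dimension $p2^j+1$. Both the spaces and the nodes are nested.

There is one *block* of level $0$, with $D_I=\Pi_0$. For $j\ge1$, the blocks of level $j$ are the $2^{j-1}$ cells $I$ used by $\Pi_{j-1}$, with
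$$D_If=\mathbb I_I\,(\Pi_jf-\Pi_{j-1}f).$$
This function is determined by its values at the $p$ new nodes in $I$, which I call its *coordinates*. The block of level $0$ has $p+1$ coordinates. Computing $D_If$ takes at most $2p+1$ values of $f$. For $p=1$ and $j\ge1$, it is a tent whose height is $f$ at the midpoint of $I$ minus the average of $f$ at the endpoints.

The operators of levels $0,\dots,J$ sum to $\Pi_J$, and corrections of the same level do not overlap. Interpolation reproduces constants, so there is a $C$ depending only on $p$ and $\bar s$ such that
$$\|D_If\|\le C\|f\|,\qquad \|D_If\|\le C2^{-j}\operatorname{Lip}(f)\quad\text{for } j\ge1.\tag{3.1}$$

Fix a growth exponent $\nu\in(0,1/2]$ and set
$$J_t=\lfloor\nu\log_2(t+1)\rfloor,\qquad \kappa_t=1-\Big(\frac t{t+1}\Big)^{A},\qquad A=\frac2{1-\lambda}.$$
At age $t$ the agent draws one block $I_t$ of level at most $J_t$, independently of everything else. The probability $\omega_t(I)$ of a block of level $j$ is proportional to $2^{-5j/4}$. The normalizing sum is below 4, so $1/\omega_t(I)\le4\cdot2^{5j/4}$. Starting from any $m_0\in V_0$, she updates by
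$$m_{t+1}=m_t+\frac{\kappa_t}{\omega_t(I_t)}\,D_{I_t}\rho_t.\tag{ML}$$

Thus she evaluates at most $2p+1$ regrets, changes the coordinates of one block, and holds at most $p(t+1)^\nu+1$ parameters. Fine blocks can be visited rarely because their regrets are computed with the same income draw, so most of the noise cancels in $D_I\rho_t$.

The agent also keeps learning while she is constrained. This matters. In the baseline algorithm of Özak (2013), an agent with $w_0\le\bar y$ whose initial kink exceeds $\bar y$ is always constrained and never updates, a difficulty noted in his Section 5.1. The convergence stated in his theorem therefore cannot hold from every initial rule. My proofs do not use that theorem.

## 4 Convergence and Optimality

Extend densities by zero to the real line. Let $\mathcal G_0(L)$ be the set of densities on $\mathcal Y$ bounded by $L$. For an integer $r\ge1$, let $\mathcal G_r(L)$ be the set of those whose derivatives of order less than $r$ are continuous and bounded by $L$ on $\mathbb R$, with the derivative of order $r-1$ being $L$-Lipschitz.

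**Assumption C** (used only for $\mathcal G_0$). Absolute prudence $-u'''/u''$ is nonincreasing, and $u'(c)\to0$ as $c\to\infty$.

CRRA utility satisfies this assumption. I consider three cases.

| Case | Income distributions | $p$ | $\nu$ |
|---|---|---|---|
| 1 | all distributions on $\mathcal Y$ | $1$ | $1/2$ |
| 2 | densities with total variation at most $L$ on $\mathbb R$ | $1$ | $1/4$ |
| 3 | $\mathcal G_r(L)$, with Assumption C if $r=0$ | $r+1$ | $1/(2r+4)$ |

Every density allowed by Özak (2013) is Lipschitz on $\mathcal Y$, so it belongs to Case 2 for some $L$. From now on, $C$ denotes a positive constant that may change from line to line. It may depend on $u,\beta,R,\mathcal Y,\bar s,r,L$ and $\|m_0\|$, but not on age, memory, or the particular $\Gamma$ in the class.

**Theorem 4.1.** *Let Assumptions A and B hold. In each of the three cases, algorithm (ML) has the following properties for all $t\ge1$.*

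*(i) $E\|m_t-m^*\|^4\le C/t^2$.*

*(ii) Almost surely, $c_t\to c^*$ uniformly on $\mathcal W$, and $\tilde w_{m_t}\to\tilde w^*$.*

*(iii) The rule held at age $t$ satisfies $E\sup_{w\in\mathcal W}\,[v(w)-U(c_t,w)]\le C/t$.*

*(iv) Along the agent's actual path,*
$$E\Big[v(w_t)-\sum_{n\ge0}\beta^nu\big(c_{t+n}(w_{t+n})\big)\Big]\le\frac Ct,\qquad \sum_{n=0}^{t}E\,\Delta(w_n,s_n)\le C\log(t+1).$$

*Proof.* Lemma A.1 in the appendix gives two estimates. For every continuous $m$, every $J$, every $y\in\mathcal Y$ and every block $I$ of level $j$,
$$\|\Pi_JTm-m^*\|\le(\lambda+C2^{-J})\|m-m^*\|+C2^{-J/(2\nu)},\tag{4.1}$$
$$\big\|D_I\big(\lambda q_m(R\,\cdot+y)-m\big)\big\|\le C\big(2^{-j}+\|m-m^*\|\big).\tag{4.2}$$
I also use the following sum of geometric series. If $2^J\le N^{1/2}$ and $X\ge0$, then
$$\sum_{j=0}^J2^{j/4}\,(2^{-j}+X)\,2^{5j/8}N^{-1/2}\le C\big(N^{-1/2}+XN^{-1/16}\big).\tag{4.3}$$

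*Step 1: decomposition.* Let $e_t=m_t-m^*$ and $x_t=(E\|e_t\|^4)^{1/4}$. Let $\mathcal F_n$ be the history before $I_n$ and $y_{n+1}$ are drawn. For a block of level at most $J_n$ put
$$\xi_{n,I}=\mathbb I_{\{I_n=I\}}\,\omega_n(I)^{-1}D_I\rho_n-D_I(Tm_n-m_n),$$
and put $\xi_{n,I}=0$ for other blocks. Then $E[\xi_{n,I}\mid\mathcal F_n]=0$. Since $m_n\in V_{J_n}$,
$$e_{n+1}=(1-\kappa_n)e_n+\kappa_n\Big(\Pi_{J_n}Tm_n-m^*+\sum_I\xi_{n,I}\Big).$$
As $\kappa_0=1$, iteration gives
$$e_t=\sum_{n<t}a_{n,t}\big(\Pi_{J_n}Tm_n-m^*\big)+\sum_IZ_{t,I},\tag{4.4}$$
where $a_{n,t}=t^{-A}\big((n+1)^A-n^A\big)$ and $Z_{t,I}=\sum_{n<t}a_{n,t}\xi_{n,I}$. Writing $a_{n,t}=t^{-A}\int_n^{n+1}Ax^{A-1}dx$ and using $A>2$, we get, for $0\le z\le1$,
$$\sum_{n<t}a_{n,t}(n+1)^{-z}\le\frac{A}{A-z}\,t^{-z},\qquad a_{n,t}(n+1)^{-z}\le At^{-1-z}.\tag{4.5}$$

I show by induction that $x_t\le K(t+1)^{-1/2}$ for a suitable $K$. Assume this for all $n<t$. The constants below do not depend on $K$.

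*Step 2: the drift.* We have $2^{-J_n}\le2(n+1)^{-\nu}$ and $\lambda A/(A-\frac12)=4\lambda/(3+\lambda)$. By (4.1) and (4.5), the supremum norm of the first sum in (4.4) has $L^4$ norm at most
$$t^{-1/2}\Big[K\Big(\frac{4\lambda}{3+\lambda}+Ct^{-\nu}\Big)+C\Big].$$

*Step 3: the noise.* Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that real martingale differences $X_n$ satisfy
$$E\Big(\sum_nX_n\Big)^4\le C\,E\Big(\sum_nE[X_n^2\mid\mathcal F_n]\Big)^2+C\sum_nEX_n^4 .$$
Fix a block of level $j\le J_{t-1}$ and put $G_n=2^{-j}+\|e_n\|$. By (4.2), each coordinate of $\xi_{n,I}$ has conditional second moment at most $C2^{5j/4}G_n^2$ and conditional fourth moment at most $C2^{15j/4}G_n^4$. By (4.5) and the induction hypothesis,
$$a_{n,t}(EG_n^4)^{1/4}\le Ag/t,\qquad g=2^{-j}+Kt^{-1/2}.$$
Apply Rosenthal's inequality to each coordinate, with Minkowski's inequality for its first term. Since $2^{5j/4}\le t$,
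$$\big(E\|Z_{t,I}\|^4\big)^{1/4}\le Cg\Big[\Big(\frac{2^{5j/4}}t\Big)^{1/2}+\Big(\frac{2^{5j/4}}t\Big)^{3/4}\Big]\le Cg\,2^{5j/8}t^{-1/2}.$$
The norm of a sum over one level is the largest norm among at most $2^j$ terms. Taking this maximum costs a factor $2^{j/4}$ in $L^4$. By (4.3), the supremum norm of the second sum in (4.4) has $L^4$ norm at most $Ct^{-1/2}(1+Kt^{-1/16})$.

*Step 4: conclusion.* The two estimates give
$$t^{1/2}x_t\le K\Big(\frac{4\lambda}{3+\lambda}+Ct^{-\nu}+Ct^{-1/16}\Big)+C.$$
Since $4\lambda/(3+\lambda)<1$, there are $\lambda'<1$ and $t_0$, independent of $K$, such that $(t+1)^{1/2}x_t\le\lambda'K+C$ whenever $t\ge t_0$. For $t<t_0$, $\|m_t\|$ is bounded by a constant, because $\|\rho_n\|\le u'(\underline y)+\|m_n\|$. A large $K$ therefore closes the induction, which proves (i).

By (i), $\sum_t\|e_t\|^4$ has finite expectation, so $\|e_t\|\to0$ almost surely. Theorem 2.1(ii) now gives (ii), (iii) and $E\Delta(w_n,s_n)\le C/(n+1)$. The first expectation in (iv) telescopes to $\sum_n\beta^nE\Delta(w_{t+n},s_{t+n})$, so (iv) follows. ∎

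I now ask whether another way of learning could do better. A *$B$-bit scheme* carries a state in $\{0,1\}^B$ from one period to the next. The new state may be any measurable function of age, the old state, current wealth and income, and an independent random draw. The rule $c_t$ is any function of age and the state. These functions, and $w_0$, do not depend on $\Gamma$. Computation within a period is unrestricted. The value $B=\infty$ means that the rule may depend on the whole history.

I evaluate a rule by the loss it imposes on a consumer who starts without assets:
$$\ell_\Gamma(c)=\int[v(w)-U(c,w)]\,\Gamma(dw).$$
This is at most the loss bounded in Theorem 4.1(iii). If $\lambda u'(\underline y)\le u'(\bar y)$, such a consumer never saves under any $\Gamma$, and she has nothing to learn. I exclude only this case.

**Theorem 4.2.** *Let Assumptions A and B hold, with $\lambda u'(\underline y)>u'(\bar y)$. For every integer $r\ge0$ there are $L_r$ and $C$ such that, for all $L\ge L_r$, $t\ge1$ and $1\le B\le\infty$, every $B$-bit scheme satisfies*
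$$\sup_{\Gamma\in\mathcal G_r(L)}E\,\ell_\Gamma(c_t)\ge\frac1C\Big(\frac1t+\frac1{B^{2r+4}}\Big).$$

*Proof.* Lemma A.2 provides an interval $W$, an integer $N_0\ge8$ and $\varepsilon_0>0$ with the following property. For $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$ there are densities $\gamma_\sigma\in\mathcal G_r(L_r)$, indexed by $\sigma\in\{0,1\}^N$, whose rational rules $c^\sigma$ and losses $\ell_\sigma$ satisfy
$$\ell_\sigma(c)\ge C^{-1}\|\max\{c,\underline y\}-c^\sigma\|^2_{L^2(W)},\tag{4.6}$$
$$\|c^\sigma-c^{\sigma'}\|^2_{L^2(W)}\ge C^{-1}\varepsilon^2N^{-(2r+5)}d(\sigma,\sigma'),\tag{4.7}$$
$$\int(\gamma_\sigma-\gamma_0)^2/\gamma_0\le C\varepsilon^2.\tag{4.8}$$
Here $d$ is the Hamming distance and $0$ is the zero string. By the triangle inequality, every rule satisfies
$$\ell_\sigma(c)+\ell_{\sigma'}(c)\ge C^{-1}\varepsilon^2N^{-(2r+5)}d(\sigma,\sigma').\tag{4.9}$$

*Memory.* Let $B<\infty$, $\varepsilon=\varepsilon_0$ and $N=N_0+8B$. The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives at least $2^{N/8}>2^B$ strings at pairwise distance at least $N/8$. By (4.9), for a suitable $C$, each rule has loss below $C^{-1}N^{-(2r+4)}$ under at most one of these strings. At age $t$ the scheme can hold at most $2^B$ different rules. Under some string, therefore, all of them have loss at least $C^{-1}N^{-(2r+4)}$, which has order $B^{-(2r+4)}$.

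*Experience.* Let $N=N_0$, $\sigma=(1,\dots,1)$ and $\varepsilon=\varepsilon_1t^{-1/2}$, with $\varepsilon_1$ small. By (4.8), the $\chi^2$ divergence between the laws of $(y_1,\dots,y_t)$ under $\gamma_\sigma$ and $\gamma_0$ is at most $(1+C\varepsilon^2)^t-1\le1$. Their total variation distance is then at most $1/2$. The rule $c_t$ is a function of these incomes and independent draws, and losses are nonnegative. So (4.9) gives
$$E_0\ell_0(c_t)+E_\sigma\ell_\sigma(c_t)\ge 1/(Ct).$$
The supremum in the theorem is at least the average of the two bounds. ∎

The same construction shows that convergence to a linear rule is a strictly weaker conclusion than Theorem 4.1(ii).

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, there is an infinitely differentiable density, positive on $(\underline y,\bar y)$, under which $\ell_\Gamma$ is bounded away from zero over all rules $\min\{w,\alpha^0+\alpha^1w\}$ with $\alpha\in[0,\bar y/R]\times[(R-1)/R,1]$.*

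*Proof.* Take $r=0$ and $\varepsilon=\varepsilon_0$. As above, there are at least $2^{N/8}$ rules $c^\sigma$ at pairwise $L^2(W)$ distance at least $\eta=C^{-1}N^{-2}$. The linear rules, truncated below at $\underline y$, are Lipschitz in $\alpha$. They are therefore covered by $CN^4$ balls of radius $\eta/8$. For large $N$ there are fewer balls than strings, so some $c^\sigma$ is at distance at least $\eta/4$ from all of them. Apply (4.6). ∎

## 5 Extensions and Variations

### 5.1 Learning with a fixed memory

Algorithm (ML) stores real numbers. Keeping each to polynomial precision would cost a factor $\log t$ in memory. The following variant avoids this factor. It revises the rule in spells, as in phased Q-learning (Kearns and Singh, 1999). It stores each revision with few significant digits, in the spirit of iterative refinement and block floating-point arithmetic (Wilkinson, 1963).

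Start from $m^{(0)}=0$. In spell $k\ge0$, put $N_k=\lambda^{-k}$ and $J=J(k)=\lfloor\nu\log_2N_k\rfloor$. The agent follows the rule given by $m^{(k)}$ and visits the blocks of level at most $J$ in a fixed order. For a block $I$ of level $j$ she does the following.

1. She averages $D_I\rho_t$ over $\lceil N_k2^{-5j/4}\rceil$ consecutive periods. Each coordinate of each term is rounded to a multiple of $2^{-\lceil\log_2N_k\rceil}$ before it is added.
2. She updates a scale $M$. This is the smallest integer power of two that is at least $N_k^{-1/2}$ and bounds in absolute value all coordinates of the averages obtained so far in the spell. Whenever $M$ changes, she records its value and the current block.
3. She rounds the coordinates of the average toward zero to multiples of $M2^{-(b+J-j)}$ and stores them. The integer $b$ is fixed.

At the end of the spell, $m^{(k+1)}$ is $m^{(k)}$ plus the stored corrections. She remembers it as the list of all corrections made so far. If the next spell is not guaranteed to fit in her memory, she stops learning and keeps her rule.

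**Theorem 5.1.** *Let Assumptions A and B hold. In each of the three cases there is a choice of $b$ such that, for every $B\ge1$, this procedure is a $B$-bit scheme that evaluates at most $2p+1$ regrets per period and satisfies*
$$E\sup_{w\in\mathcal W}\,[v(w)-U(c_t,w)]\le C\Big(\frac1t+\frac1{B^{1/\nu}}\Big),\qquad t\ge1.$$

*Proof. Accuracy.* Condition on the history before spell $k$. Write $N=N_k$, $X=\|m^{(k)}-m^*\|$ and $g=\Pi_JTm^{(k)}-m^{(k)}$. By (4.1), $\|g\|\le C(X+N^{-1/2})$.

Without rounding, the average for block $I$ would be $D_Ig+Z_I$, where $Z_I$ is an average of independent centered terms. By (4.2) and Rosenthal's inequality, $\|Z_I\|$ has conditional $L^4$ norm at most $C(2^{-j}+X)2^{5j/8}N^{-1/2}$. Let
$$Z=\sum_{j\le J}\ \max_{I\text{ of level }j}\|Z_I\|.$$
By (4.3), its conditional $L^4$ norm is at most $C(N^{-1/2}+XN^{-1/16})$.

Throughout the spell, $M\le C(X+N^{-1/2}+Z)$. The rounding in item 1 changes $m^{(k+1)}$ by at most $C(J+1)/N\le CN^{-1/2}$. The rounding in item 3 changes it by at most $C2^{-b}$ times the final value of $M$. These constants do not depend on $b$. Since $m^{(k)}+\sum_ID_Ig=\Pi_JTm^{(k)}$, estimate (4.1) gives
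$$\|m^{(k+1)}-m^*\|\le\big(\lambda+C2^{-J}+C2^{-b}\big)X+CZ+CN^{-1/2}.$$
Hence $x_k=(E\|m^{(k)}-m^*\|^2)^{1/2}$ satisfies
$$x_{k+1}\le\big(\lambda+C2^{-b}+C2^{-J(k)}+CN_k^{-1/16}\big)x_k+C\lambda^{k/2}.$$
Fix $b$ so that $\lambda+C2^{-b}<\lambda^{1/2}$. The other two terms in parentheses tend to zero, so $x_k\lambda^{-k/2}$ is bounded. Thus $x_k^2\le C/N_k$.

*Memory.* A coordinate of level $j$ takes at most $b+J-j+2$ bits. The coordinates of spell $k$ therefore take at most
$$C\sum_{j\le J}2^j(b+J-j+2)\le CN_k^\nu$$
bits. By (3.1), the terms being averaged have coordinates bounded by $C(1+\|m^{(k)}\|)$. So on every path
$$1+\|m^{(k+1)}\|\le C(k+1)\big(1+\|m^{(k)}\|\big),$$
and $\log(1+\|m^{(k)}\|)\le C(k+1)^2$. It follows that $M$ changes at most $C(k+1)^2$ times in the spell. The record of these changes and the running sum for the current block take at most $C(k+1)^3\le CN_k^\nu$ bits. Since $N_k$ grows geometrically, spells $0,\dots,k$ together take at most $C_1N_k^\nu$ bits, for a constant $C_1$. The agent undertakes spell $k$ exactly when $C_1N_k^\nu\le B$.

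*Conclusion.* Spell $k$ lasts at most $4N_k+2^J\le5N_k$ periods. Suppose the agent uses $m^{(k)}$ at age $t$. Either spell $k$ is under way, and $t\le CN_k$, or she has stopped, and $B<C_1N_k^\nu$. In both cases $1/N_k\le C(1/t+B^{-1/\nu})$. Apply Theorem 2.1(ii). ∎

### 5.2 The trade-off between age and memory

Theorems 4.2 and 5.1 match in Case 3.

**Corollary 5.2.** *Let Assumptions A and B hold, with $\lambda u'(\underline y)>u'(\bar y)$. Let $r\ge1$, or let $r=0$ and Assumption C hold. For fixed $L\ge L_r$ and all $t,B\ge1$,*
$$\frac1C\Big(\frac1t+\frac1{B^{2r+4}}\Big)\le\inf_{B\text{-bit schemes}}\ \sup_{\Gamma\in\mathcal G_r(L)}E\,\ell_\Gamma(c_t)\le C\Big(\frac1t+\frac1{B^{2r+4}}\Big).$$

For example, take a CRRA consumer in this setting who knows only the bound $L$ on her income density. With three regrets per period and $t^{1/4}$ bits, she does as well at age $t$, up to a constant factor in the worst case, as a statistician with perfect recall. With memory of any smaller order, no scheme does.

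## 6 Conclusions

Under Assumptions A and B, a consumer who corrects a few Euler equation errors each period can learn the fully rational consumption function at the best possible rate. On the classes of Corollary 5.2, the memory she needs is determined up to a constant factor.

The results have limits. The agent must evaluate hypothetical regrets, and the smaller memory requirements presume that she knows the smoothness class. Income is i.i.d., and I have not tried to make the constants small. In Cases 1 and 2 the rate $1/t$ is optimal, but I have not determined the least memory that attains it. Its exponent lies between $1/4$ and $1/2$ in Case 1 and, for large $L$, between $1/6$ and $1/4$ in Case 2.

## Appendix

## A Proofs

*Proof of Theorem 2.1.*

*Step 1: comparison.* Let $m$ and $\check m$ be continuous, with $\check m$ nonincreasing. Fix $w$, and put $s=s_m(w)$ and $\check s=s_{\check m}(w)$. If $s>\check s$, then (2.1) gives $q_m(w)\le m(s)$ and $q_{\check m}(w)\ge\check m(\check s)\ge\check m(s)$. Hence
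$$0<q_m(w)-q_{\check m}(w)\le m(s)-\check m(s).$$
If $s<\check s$, all the inequalities are reversed. Therefore
$$\|q_m-q_{\check m}\|\le\|m-\check m\|.\tag{A.1}$$

*Step 2: the fixed point.* Let $m$ be nonincreasing and $w_1<w_2$. Write $s_i$ and $c_i$ for the choices at $w_i$.

If $s_2<s_1$, then $s_1>0$ and $s_2<\hat s(w_2)$. By (2.1), $u'(c_1)\le m(s_1)\le m(s_2)\le u'(c_2)$, which contradicts $c_2>c_1$.

If $c_2<c_1$, then $s_2>s_1+w_2-w_1$. So $s_2>0$ and, since $\hat s$ is 1-Lipschitz, $s_1<\hat s(w_1)$. Then $u'(c_2)\le m(s_2)\le m(s_1)\le u'(c_1)$, again a contradiction.

Thus $s_m$ and $c_m$ are nondecreasing. They sum to $w$, so both are 1-Lipschitz. It follows that $Tm$ is nonincreasing and $\lambda R\bar a$-Lipschitz, with $0<Tm\le\lambda u'(\underline y)$. By (A.1), $T$ is a contraction on the continuous nonincreasing functions, and it has a unique fixed point $m^*$.

*Step 3: the Euler equation.* In view of (2.1), it remains to show that $m^*(s^*(w))\le q^*(w)$ when $s^*(w)=\hat s(w)$. If $s^*(w)=w-\underline y$, then $q^*(w)=u'(\underline y)>m^*$. If $s^*(w)=\bar s$, then $c^*(w')\ge w'-\bar s$ and Assumption B give
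$$m^*(\bar s)\le\lambda u'\big((R-1)\bar s+\underline y\big)\le u'\big((R-1)\bar s+\bar y\big)\le q^*(w).$$

*Step 4: optimality.* Lifetime utility is well defined in $[-\infty,\infty)$, because $u$ is concave, wealth is $O(R^t)$ and $\beta R<1$. Compare any feasible plan $(\hat c_t)$ from $w'\in\mathcal W$ with the path generated by $c^*$ from $w\in\mathcal W$, under the same incomes. Let $d_t$ be the plan's savings minus $s_t^*$. The budget constraints and $m^*=Tm^*$ give
$$\sum_{t\le n}\beta^tE\,q_t^*(\hat c_t-c_t^*)=q^*(w)(w'-w)-\sum_{t<n}\beta^tE\big[(q_t^*-m^*(s_t^*))d_t\big]-\beta^nE\,q_n^*d_n.$$
By Step 3, each product in square brackets is nonnegative. Also $-\beta^nE\,q_n^*d_n\le\beta^nu'(\underline y)\bar s\to0$. By concavity of $u$, the plan's utility is at most
$$U(c^*,w)+q^*(w)(w'-w)-E\big[u(c_0^*)+u'(c_0^*)(\hat c_0-c_0^*)-u(\hat c_0)\big].$$
The bracket is nonnegative, so $w'=w$ shows that $c^*$ is optimal. This completes (i). The bracket is convex in $\hat c_0$ and minimal at $c_0^*\ge\underline y$. It is therefore at least $\frac12\underline a(\max\{\hat c_0,\underline y\}-c_0^*)^2$, which gives (iii). Finally, $v(w')\le v(w)+q^*(w)(w'-w)$ and $q^*$ is continuous, so $v'=q^*$ on $\mathcal W$.

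*Step 5: part (ii).* The bounds on $q_m$ and $c_m$ follow from (A.1). The number $u'(\tilde w_m)$ is $m(0)$ truncated to $[u'(\bar w),u'(\underline y)]$, which gives the bound on $\tilde w_m$.

The function $F(s)=u(w-s)+\beta\int v(Rs+y)\Gamma(dy)$ is concave, with $F'(s)=m^*(s)-u'(w-s)$. At $s=s_m(w)$,
$$\Delta(w,s)=F(s^*(w))-F(s)\le F'(s)\,(s^*(w)-s).$$
By (2.1), $F'(s)\le\epsilon$ if $s<s^*(w)$, and $F'(s)\ge-\epsilon$ if $s>s^*(w)$. So $\Delta(w,s)\le\epsilon|s^*(w)-s|\le\epsilon^2/\underline a$. Lastly, $v(w)-U(c_m,w)$ is the expected discounted sum of these one-period losses. ∎

**Lemma A.1.** *In each of the three cases, (4.1) and (4.2) hold.*

*Proof.* For (4.2), write
$$\lambda q_m(Rs+y)-m(s)=\big[\lambda q^*(Rs+y)-m^*(s)\big]+\big[\lambda(q_m-q^*)(Rs+y)-(m-m^*)(s)\big].$$
The first bracket is bounded and Lipschitz, uniformly in $y$ and $\Gamma$. The second is at most $2\|m-m^*\|$ in absolute value. Apply (3.1).

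For (4.1), I use a smoothing property. Let the density $\gamma$ have total variation $V<\infty$ on $\mathbb R$. Then $\int|\gamma(y+\tau)-\gamma(y)|dy\le V|\tau|$, so for bounded measurable $g$,
$$s\mapsto\int g(Rs+y)\gamma(y)\,dy\quad\text{is } RV\|g\|\text{-Lipschitz.}\tag{A.2}$$

By Theorem 2.1, $\|Tm-m^*\|\le\lambda\|m-m^*\|$. If $p=1$, then $\Pi_J$ has norm one. If $p\ge2$, then $r\ge1$ and $V\le L(\bar y-\underline y)$. By (A.2), $Tm-m^*$ is then $C\|m-m^*\|$-Lipschitz, so interpolation changes it by at most $C2^{-J}\|m-m^*\|$. In both situations,
$$\|\Pi_J(Tm-m^*)\|\le(\lambda+C2^{-J})\|m-m^*\|.$$
It remains to show that $\|\Pi_Jm^*-m^*\|\le C2^{-J/(2\nu)}$. By the standard interpolation estimate, it suffices to bound the Lipschitz constant of the derivative of $m^*$ of order $1/(2\nu)-1$. In Case 1 this is Theorem 2.1(i).

*Step 1: Case 2.* We have
$$m^{*\prime}(s)=\lambda R\int q^{*\prime}(Rs+y)\gamma(y)\,dy,\qquad |q^{*\prime}|\le\bar a.$$
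By (A.2), $m^{*\prime}$ is $\lambda R^2\bar aV$-Lipschitz.

*Step 2: the kink.* Continue to assume $V<\infty$. Since $m^*(0)<u'(\underline y)$, we have $\tilde w^*>\underline y$. On $[\underline y,\tilde w^*]$, $q^*=u'$. If $\tilde w^*<\bar w$, then on $[\tilde w^*,\bar w]$ the function $s^*$ is the inverse of $s\mapsto s+(u')^{-1}(m^*(s))$. By Step 1, $s^*$ is bi-Lipschitz there and has a Lipschitz derivative, namely
$$s^{*\prime}=\frac{a}{a-m^{*\prime}(s^*)}\in(0,1],\qquad a=-u''(c^*).\tag{A.3}$$
Hence the distributional second derivative of $q^*$ is an atom at $\tilde w^*$ plus a bounded function $\varphi$. The atom has mass $\Theta=a\,s^{*\prime}(\tilde w^*+)\in(0,\bar a]$. If $\tilde w^*=\bar w$, put $\Theta=0$. Below the kink, $\varphi=u'''$. Above it, almost everywhere,
$$\varphi=(c^{*\prime})^3u'''(c^*)+(s^{*\prime})^3m^{*\prime\prime}(s^*).\tag{A.4}$$
To see this, differentiate each of $q^*=u'(c^*)$ and $q^*=m^*(s^*)$ twice. Multiply the results by $c^{*\prime}$ and $s^{*\prime}$ respectively, and add, using $c^{*\prime}+s^{*\prime}=1$. Extend $\varphi$ by zero outside $\mathcal W$. For almost every $s\in\mathcal S$,
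$$m^{*\prime\prime}(s)=\lambda R^2\Big[\Theta\,\gamma(\tilde w^*-Rs)+\int\varphi(w)\gamma(w-Rs)\,dw\Big].\tag{A.5}$$

*Step 3: Case 3 with $r\ge1$.* By Step 1 and (A.4), $\|\varphi\|\le C$. By (A.5), $m^{*\prime\prime}$ then has $r-1$ continuous derivatives, and the last is $C$-Lipschitz, as required.

*Step 4: Case 3 with $r=0$.* First let $\gamma\le L$ and $V<\infty$. I need a bound that does not depend on $V$. If $\tilde w^*=\bar w$, it is immediate from (A.5). Otherwise let $\mu$ be the maximum of $s^{*\prime}$ on $[\tilde w^*,\bar w]$. I claim that $\mu\le1/R$.

Suppose that $m^{*\prime}$ has a zero, and let $s_0$ be the smallest. Then $q^{*\prime}(Rs_0+y)=0$ for $\Gamma$-almost every $y$. For such $y$ the agent is unconstrained, and her savings are a zero of $m^{*\prime}$. They are therefore at least $s_0$, so $q^*(Rs_0+y)\le m^*(s_0)$. This gives $m^*(s_0)\le\lambda m^*(s_0)$, which is impossible. Thus $m^{*\prime}<0$, and $\mu<1$ by (A.3).

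Let $\psi(x)=-u''((u')^{-1}(x))$. Its derivative is absolute prudence at $(u')^{-1}(x)$, so $\psi$ is convex by Assumption C. Its limit at zero is $0$, because $-u''$ is integrable at infinity. Hence $\psi(\lambda x)\le\lambda\psi(x)$. Since $c^{*\prime}\ge1-\mu$ almost everywhere, Jensen's inequality gives
$$-m^{*\prime}(s)\ge R(1-\mu)\,\lambda\int\psi\big(q^*(Rs+y)\big)\gamma(y)\,dy\ge R(1-\mu)\,\psi(m^*(s)).$$
Above the kink, $\psi(m^*(s^*))=a$. So (A.3) yields $\mu\le1/(1+R(1-\mu))$, that is, $R\mu(1-\mu)\le1-\mu$. This proves the claim.

By (A.4) and (A.5), with essential suprema,
$$\|m^{*\prime\prime}\|\le\lambda R^2\Big(\bar aL+\max_{\mathcal W}|u'''|+R^{-3}\|m^{*\prime\prime}\|\Big).$$
Since $\lambda/R=\beta<1$ and $\|m^{*\prime\prime}\|$ is finite by Step 1, we get $\|m^{*\prime\prime}\|\le C$ independently of $V$.

For a general $\gamma\in\mathcal G_0(L)$, let $\gamma_n$ be its averages over $n$ equal subintervals of $\mathcal Y$. These belong to $\mathcal G_0(L)$, have finite variation, and converge to $\gamma$ in $L^1$. By the contraction property, their fixed points are within $\lambda u'(\underline y)\|\gamma_n-\gamma\|_{L^1}/(1-\lambda)$ of $m^*$. The bound $\|\Pi_Jm^*-m^*\|\le C4^{-J}$ therefore passes to the limit. ∎

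**Lemma A.2.** *Under the assumptions of Theorem 4.2, there are $L_r$, $W$, $N_0\ge8$ and $\varepsilon_0>0$ such that, for $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$, there are densities $\gamma_\sigma\in\mathcal G_r(L_r)$ satisfying (4.6)–(4.8). They are infinitely differentiable and positive on $(\underline y,\bar y)$.*

*Proof.* A superscript $\sigma$ marks the rational solution under $\gamma_\sigma$. Below, $N_0$ is taken large and $\varepsilon_0$ small, and constants do not depend on $N$, $\varepsilon$ or $\sigma$.

*Step 1: construction.* Choose an infinitely differentiable density $\gamma_0$, positive exactly on $(\underline y,\bar y)$, with so much mass near $\underline y$ that $\lambda\int u'\gamma_0>u'(\bar y)$. Since $q^0\ge u'$, we have $m^0(0)>u'(\bar y)$. So the kink satisfies $\underline y<\tilde w^0<\bar y$. Let $\Theta>0$ and $\varphi$ be as in Step 2 of Lemma A.1, for $\gamma_0$.

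Choose a nondegenerate compact interval $W\subset(\tilde w^0,\bar y)$ so close to $\tilde w^0$ that $\tilde w^0-Rs^0(w)>\underline y$ on $W$. Let $S$ be a nondegenerate compact interval in the interior of $s^0(W)$, and put $Y=\tilde w^0-RS\subset(\underline y,\tilde w^0)$. Divide $Y$ into $N$ intervals $Y_i=[z_i,z_i+h]$ of length $h=|Y|/N\le1$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ and set
$$H=\varepsilon h^{r+2},\qquad\delta_\sigma(y)=H\sum_{i=1}^N\sigma_i\,\chi\Big(\frac{y-z_i}h\Big),\qquad\gamma_\sigma=\gamma_0+\delta_\sigma''.$$
The function $\delta_\sigma''$ is supported in $Y$ and has integral zero. It and its first $r$ derivatives are bounded by $C\varepsilon$. Moreover, $\gamma_0$ is bounded away from zero on $Y\cup W$. For small $\varepsilon_0$, therefore, $\gamma_\sigma\ge\gamma_0/2$ is a density in $\mathcal G_r(L_r)$, where $L_r=1+\max_{i\le r}\|\gamma_0^{(i)}\|$. Inequality (4.8) is immediate, and (4.6) follows from Theorem 2.1(iii).

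*Step 2: the kink reproduces the perturbation.* Subtract the fixed point equations for $\gamma_\sigma$ and $\gamma_0$, and integrate the term containing $q^0\delta_\sigma''$ by parts twice. This gives
$$m^\sigma(s)-m^0(s)=\lambda\Theta\,\delta_\sigma(\tilde w^0-Rs)+Q_\sigma(s),\tag{A.6}$$
where
$$Q_\sigma(s)=\lambda\int\varphi(Rs+y)\delta_\sigma(y)\,dy+\lambda\int(q^\sigma-q^0)(Rs+y)\,\gamma_\sigma(y)\,dy.$$
By (A.1), $\|m^\sigma-m^0\|\le CH+\lambda\|m^\sigma-m^0\|$. Hence
$$\|q^\sigma-q^0\|\le\|m^\sigma-m^0\|\le CH.\tag{A.7}$$

Let $S_i=(\tilde w^0-Y_i)/R$, an interval of length $h/R$. Put
$$\varpi(h)=\sup_{|\tau|\le h}\int|\varphi(w+\tau)-\varphi(w)|\,dw,$$
which tends to zero with $h$ because $\varphi$ is integrable. The first integral in $Q_\sigma$ oscillates on $S_i$ by at most $CH\varpi(h)$. In the second, write $\gamma_\sigma=\gamma_0+\delta_\sigma''$. The part with $\gamma_0$ oscillates by at most $CHh$, by (A.2) and (A.7). The part with $\delta''_\sigma$ is bounded by $CH\varepsilon$. So $Q_\sigma$ oscillates on $S_i$ by at most $CH(\varpi(h)+h+\varepsilon)$.

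Let $\chi_0>0$ be the $L^2(0,1)$ distance from $\chi$ to the constants. If $\sigma_i\ne\sigma_i'$, then by (A.6) the root mean square of $m^\sigma-m^{\sigma'}$ on $S_i$ is at least
$$\lambda\Theta\chi_0H-CH\big(\varpi(h)+h+\varepsilon\big)\ge\tfrac12\lambda\Theta\chi_0H,$$
for large $N_0$ and small $\varepsilon_0$. Summing over $i$,
$$\int_S(m^\sigma-m^{\sigma'})^2\,ds\ge C^{-1}H^2h\,d(\sigma,\sigma').\tag{A.8}$$

*Step 3: from marginal values to consumption.* By (A.7), $\|s^\sigma-s^0\|\le CH$. For large $N_0$, therefore, $s^\sigma>0$ on $W$ and $S\subset s^\sigma(W)$, for every $\sigma$. On $W$ the Euler equation thus holds with equality under both $\sigma$ and $\sigma'$, and
$$\big|(m^\sigma-m^{\sigma'})(s^\sigma)\big|\le|q^\sigma-q^{\sigma'}|+\big|m^{\sigma'}(s^{\sigma'})-m^{\sigma'}(s^\sigma)\big|\le\bar a(1+\lambda R)\,|c^\sigma-c^{\sigma'}|.$$
Since $s^\sigma$ is nondecreasing and 1-Lipschitz, $\int_Wf(s^\sigma(w))\,dw\ge\int_Sf(s)\,ds$ for every continuous $f\ge0$. Apply this to $f=(m^\sigma-m^{\sigma'})^2$ and use (A.8), with $H^2h=\varepsilon^2(|Y|/N)^{2r+5}$. This proves (4.7). ∎
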